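# Committing Before the Attack: Approximation Schemes for Two-Round Games on Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-round game on a graph, a defender commits to a move, and an attacker who sees it looks for a reply. We prove an approximate version of Courcelle's theorem for such games. Suppose that the rules are given by fixed monadic second-order formulas, and that a reply must meet a constant number of upper and lower bounds on nonnegative additive weights. Fix $\varepsilon>0$ and assume that some move admits no reply even when these bounds are relaxed by a factor of $1\pm\varepsilon$. On $n$-vertex graphs of bounded treewidth, we find in $n^{1+o(1)}$ time a move that is at least as cheap and admits no reply under the original bounds.

For the controller placement game, we remove the relaxation of the budget. On graphs of bounded treewidth, the defender's optimal pure strategy has an efficient polynomial-time approximation scheme that respects both players' budgets exactly. The general theorem has no such strengthening. Already on forests, the problem becomes W[1]-hard if one bound must be met exactly or if there is a third round, and NP-hard if there is a fourth.

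## 1 Introduction

The rule *I cut, you choose* is easy to analyze because the second player has only two pieces to compare. Many questions about networks have the same two-round form, but a far richer second move. An operator commits to a design, and an adversary who knows the design spends a limited budget on damaging it. Judging a single design is then an optimization problem, and finding the best one is typically $\Sigma_2^{\mathsf P}$-hard [12].

For problems with one player, a standard way around hardness is to assume bounded treewidth. By Courcelle's theorem [7] and its optimization version [1], every problem definable in monadic second-order logic (MSO) can then be solved in linear time. These theorems allow any alternation of quantifiers, but they can weigh only the sets that are chosen first. They do not cover an adversary who has a budget and an objective.

The controller placement game [11] shows the difficulty well. A defender places $k$ controllers on vertices, an attacker deletes $\ell$ vertices, and the defender scores the vertices that can still reach a controller. Gutowski, Junosza-Szaniawski, Lauerbach, and Wolff [13] proved that the defender's problem is $\Sigma_2^{\mathsf P}$-complete. For bounded treewidth, they computed an optimal attack on a *given* placement in polynomial time, and they conjectured that the same is possible for an optimal placement. They also identified the obstacle: the natural dynamic program lets the defender react to parts of the attack.

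A correct dynamic program has to describe a partial defense by the whole *set* of outcomes that it leaves open to the attacker. There are exponentially many such sets. If an outcome consists of $d$ numbers, the usual rounding reduces their number to $2^{(\log n)^{O(d)}}$, which is still superpolynomial.

**Our Contribution.** We overcome this obstacle, up to an error of $\varepsilon$, for all two-round games whose rules are definable in MSO.

- Suppose that the attacker must meet $d$ upper or lower bounds on nonnegative additive weights. We find a defense that admits no successful attack and costs no more than any defense that withstands bounds relaxed by $1\pm\varepsilon$, provided that one exists. This takes $f\cdot n^{1+o(1)}$ time, where $f$ depends only on the treewidth, the formulas, $d$, and $\varepsilon$ (Theorem 3).
- For controller placement on graphs of treewidth $\tau$, we find a $(1-\varepsilon)$-optimal pure defense in $f(\tau,\varepsilon)\cdot n^{O(1)}$ time. Here $k$ and $\ell$ are part of the input, and neither is relaxed (Theorem 8). This proves the approximate form of the above conjecture. We do not decide its exact form.
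- Unless FPT = W[1], the general theorem extends neither to one exact bound (Theorem 12) nor to three rounds. Four rounds are NP-hard even for fixed formulas (Theorem 13).

The main step is a certificate for the *absence* of an attack that needs only $(\log\log n)^{O(d)}$ bits per node of a decomposition. It treats small and large parts of an attack differently. For small parts only a convex hull matters, and a constant number of linear functions describe it well enough. Large parts are added up along shortcuts in the tree, so that each is rounded only $O((\log\log n)^2)$ times. Proofs of statements marked with ($\star$) are in the appendix.

**Related Work.** Lampis [14] obtained approximation schemes for one-player problems by rounding the numbers in dynamic programs over decompositions. The closest result to ours is the meta-theorem of Dreier, Ganian, and Hamm [9]. Their logic allows one weight comparison on the sets of a universally quantified block, whereas an attacker with a budget and an objective needs two. Their comparisons may have weights on both sides, and they prove lower bounds for more liberal logics of that kind. Our constraints compare a weight with a number from the input, so neither theorem contains the other.

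Knapsack interdiction is a two-round game on an edgeless graph. It is $\Sigma_2^{\mathsf P}$-complete [4], and Chen, Wu, and Zhang [6] gave a PTAS for it; see also [17]. The idea of handling small items through linear programming duality is familiar from this line of work. In our setting, the choices depend on each other through the graph, and the defense determines which parts of an attack are small. For the complexity of the related multilevel critical node problem, see [15].

Our shortcuts follow the classical technique for path queries in trees [5]. Filtser and Le [10] used shortcuts of doubly logarithmic treewidth for metric embeddings.

## 2 Preliminaries

Let $G$ be a graph with $n\ge16$ vertices. Logarithms are binary. Norms and distances of vectors refer to the $\ell_1$-norm $\|\cdot\|$, which is additive on nonnegative vectors.

**Games.** MSO formulas may quantify over vertices, edges, and sets of these, and they may use vertex labels. A *move* is a tuple $Y=(Y_1,\dots,Y_s)$ of sets of vertices or edges. A *weight* is a function $w(Y)=\sum_j\sum_{e\in Y_j}w(j,e)$ with nonnegative rational coefficients. A *constraint* has the form $w(Y)\le b$ or $w(Y)\ge b$, where $b\ge0$. Its *$\varepsilon$-relaxation* is $w(Y)\le(1+\varepsilon)b$ or $w(Y)\ge(1-\varepsilon)b$, respectively.

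A *threat* consists of an MSO formula $\varphi(X,Y)$ and a list of constraints on $Y$. A *reply* to the defender's move $X$ is a move $Y$ that satisfies $\varphi(X,Y)$ and the constraints. An *$\varepsilon$-reply* satisfies $\varphi(X,Y)$ and their $\varepsilon$-relaxations.

Given an MSO formula $\psi(X)$ and a list of threats, we call $X$ *safe* if it satisfies $\psi$ and has no reply under any threat. We call it *$\varepsilon$-safe* if it satisfies $\psi$ and has no $\varepsilon$-reply under any threat.

**Problem Statements.** Our general problem is the following.

> **Problem:** Safe Defense
>
> **Input:** A graph $G$ of treewidth at most $\tau$, a formula $\psi(X)$, a list of threats with at most $d$ constraints each, a weight on $X$ called its cost, and $\varepsilon\in(0,1)$.
>
> **Task:** Find a safe move that costs no more than any $\varepsilon$-safe move, or correctly report that no move is $\varepsilon$-safe.

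The *parameters* are $\tau$, $d$, $1/\varepsilon$, and the total length of all formulas. Arithmetic on input numbers has unit cost. For example, $X$ may be a set of immunized vertices, and a reply may consist of at most $\ell$ seeds that reach at least $b$ vertices in $G-X$. Knapsack interdiction with several capacities and a conflict graph is another instance.

In the controller placement game, a *$k$-defense* $D$ and an *$\ell$-attack* $A$ are sets of at most $k$ and $\ell$ vertices, where $1\le k,\ell\le n$. A vertex *survives* if its component in $G-A$ meets $D$. All other vertices, including those of $A$, are *disabled*. When $D$ is clear from the context, $S(A)$ denotes the set of survivors. The payoffs are $\mathcal U_{\rm def}(G,D,A)=|S(A)|$ and $\mathcal U_{\rm att}(G,D,A)=n-|S(A)|$. We consider the optimization version of the problem from [13].

> **Problem:** CP(Pure Defense, Any Pure Attack)
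>
> **Input:** A graph $G$ and integers $k$ and $\ell$.
>
> **Task:** Find a $k$-defense $D$ that maximizes the minimum of $\mathcal U_{\rm def}(G,D,A)$ over all $\ell$-attacks $A$.

**Automata.** Let $\mathcal T$ be a rooted tree in which every inner node has two children, and in which every vertex and every edge of $G$ has a leaf of its own. An *automaton* on $\mathcal T$ has a set $Q$ of states, some of which are accepting. Every inner node has a set of *transitions*, each of which assigns states to the node and its two children. Every leaf has a set of *options* $(q,p)\in Q\times\mathbb R_{\ge0}^d$. The options may depend on which sets of $X$ contain the element of that leaf.

Fix $X$. A *$(t,q)$-run* chooses consistent transitions and options in the subtree of $t$, with state $q$ at $t$. Its *weight* is the sum of the vectors of its options, and its *norm* is the norm of its weight. It is *accepting* if $t$ is the root and $q$ is accepting.

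The next lemma combines tree decompositions of logarithmic depth [2, 3] with the translation of MSO into tree automata [1, 7].

**Lemma 1.** *Given a graph of treewidth at most $\tau$, one can compute such a tree $\mathcal T$ with $O_\tau(n)$ nodes and depth $O_\tau(\log n)$. For any formula $\varphi(X,Y)$ and weights $w_1,\dots,w_d$, one can then compute an automaton on $\mathcal T$ such that, for every $X$, the weights of the accepting runs are exactly the vectors $(w_1(Y),\dots,w_d(Y))$ with $G\models\varphi(X,Y)$. The numbers of states and of options per leaf are bounded by a computable function of $\tau$ and $|\varphi|$. The running time is $O(n\log n)$, with a constant computable from the parameters.*

**Lemma 2 (Shapley and Folkman, see [16]).** *Let $P_1,\dots,P_m\subseteq\mathbb R^d$ be nonempty. Every point of $\sum_i\operatorname{conv}P_i$ can be written as $\sum_i y_i$, where $y_i\in\operatorname{conv}P_i$ for all $i$, and $y_i\in P_i$ for all but at most $d$ indices.*

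## 3 Two-Round Games

In this section, we prove our main result.

**Theorem 3.** *Safe Defense can be solved in time $n\cdot2^{C(\log\log n)^{4d+4}}$, where $C$ is computable from the parameters. In particular, the time is $f\cdot n^{1+o(1)}$ for a computable function $f$ of the parameters. If $X$ consists of $s$ sets, we may also restrict the problem to moves with prescribed cardinalities, at an extra factor of $O(n^{2s})$.*

Until the last step, we consider a single threat with $d\ge1$ constraints and its automaton from Lemma 1. Let $h\ge2$ be the least power of two that exceeds the depth of $\mathcal T$. Set
$$\eta=\frac1{\lceil25d/\varepsilon\rceil},\qquad \delta=\frac{\eta^2}{5h},\qquad \nu=\frac{\eta}{d\,|\mathcal T|}.$$

### 3.1 Normalization

A lower bound of $0$ is void, and an upper bound of $0$ merely forbids some options. After scaling, we may therefore assume that every bound is $1$. Let $R$ be the box with side $[0,1]$ for each upper bound and side $[1,2]$ for each lower bound. We modify the options in three steps.

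1. Delete every option that violates an upper bound on its own.
2. Cap the coordinates of lower bounds at $1$. Add all copies of an option in which some of these coordinates are replaced by $0$.
3. Round all coordinates down to multiples of $\nu$.

Step 2 lets us turn a sum of at least $1$ into a sum in $[1,2]$, by discarding one term at a time. It never increases a sum. Step 3 moves the weight of a run by at most $\eta$. Hence, for every $X$:

- **(N1)** If $X$ has a reply, then some accepting run has a weight in $[0,2]^d$ within distance $\eta$ of $R$.
- **(N2)** If some accepting run has a weight within distance $\varepsilon-\eta$ of $R$, then $X$ has an $\varepsilon$-reply.

We now fix $X$ and construct a certificate that it has no reply.

### 3.2 Small Runs

We want to describe the runs of norm at most $\delta$ by linear inequalities. Maximizing a linear function over all runs is easy, but imposing the bound on the norm is not. We show that a much weaker restriction suffices.

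Let $\Theta=(\eta\mathbb Z\cap[-2,1])^d$. This set contains $-\mathbf 1=(-1,\dots,-1)$. We define numbers $a_{t,q}(\theta)$ for $\theta\in\Theta$ bottom-up, with $\max\emptyset=-\infty$.

1. At a leaf, take the maximum of $\langle\theta,p\rangle$ over the options $(q,p)$ with $\|p\|\le\delta$. At a node with children $t_1,t_2$, take the maximum of $a_{t_1,q_1}(\theta)+a_{t_2,q_2}(\theta)$ over its transitions $(q,q_1,q_2)$.
2. A finite result $v$ is an integer multiple of $\eta\nu$. Round this integer upwards to $\lceil\log(1/\beta)\rceil+1$ significant bits, where $\beta=\eta/(3h)$. This adds at most $\beta|v|$ to $v$.
3. If now $a_{t,q}(-\mathbf 1)\ge-\delta$, call the pair $(t,q)$ *cheap*. Otherwise, set $a_{t,q}(\theta)=-\infty$ for all $\theta$.

A run is *tame* if all its node–state pairs are cheap and all its options have norm at most $\delta$. At a cheap pair, all values are finite. Following the maximizing choices for $\theta$ from such a pair yields its *$\theta$-greedy* run. This run is tame, and its subruns are $\theta$-greedy as well.

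**Lemma 4.** *The following hold for all $\theta\in\Theta$.*

1. *A tame $(t,q)$-run of weight $p$ satisfies $\langle\theta,p\rangle\le a_{t,q}(\theta)$.*
2. *Every run of norm at most $\delta$ is tame.*
3. *The $\theta$-greedy $(t,q)$-run has a weight $p$ with $a_{t,q}(\theta)\le\langle\theta,p\rangle+\eta\|p\|$.*
4. *If $(t,q)$ is cheap, then some $(t,q)$-run has norm at most $2\delta$, and $a_{t,q}(\theta)\ge-4\delta$.*

*Proof.* Item 1 follows by induction, since we round upwards and do not reset cheap pairs.

For item 2, the proper subruns are tame by induction. So the value computed for $-\mathbf 1$ at the top node is at least minus the norm of the run. Hence the top pair is cheap too.

For item 3, we show that $0\le a_{t,q}(\theta)-\langle\theta,p\rangle\le3\beta j\|p\|$ if the subtree of $t$ has $j\le h$ levels. By induction, the value $v$ before rounding satisfies
$$0\le v-\langle\theta,p\rangle\le3\beta(j-1)\|p\|\le\|p\|.$$
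Thus $|v|\le3\|p\|$, and rounding adds at most $3\beta\|p\|$.

For item 4, let $p$ be the weight of the $(-\mathbf 1)$-greedy run. Item 3 gives $-\delta\le-(1-\eta)\|p\|$, so $\|p\|\le2\delta$. Item 1 then gives $a_{t,q}(\theta)\ge\langle\theta,p\rangle\ge-4\delta$. ∎

By items 1 and 2, the polytope
$$K_{t,q}=\{x\in\mathbb R^d_{\ge0}:\ \|x\|\le\delta\ \text{ and }\ \langle\theta,x\rangle\le a_{t,q}(\theta)\text{ for all }\theta\in\Theta\}$$
contains the weight of every $(t,q)$-run of norm at most $\delta$. It is empty unless $(t,q)$ is cheap. Conversely, each of its points is close to an average of fairly small runs.

**Lemma 5.** *Let $P_{t,q}$ be the set of weights of $(t,q)$-runs of norm at most $3\eta$. Every $x\in K_{t,q}$ is within distance $3\eta\|x\|$ of $\operatorname{conv}P_{t,q}$.*

*Proof.* By the duality of the $\ell_1$- and $\ell_\infty$-norms, it suffices to find, for every $\sigma\in[-1,1]^d$, some $p\in P_{t,q}$ with $\langle\sigma,p\rangle\ge\langle\sigma,x\rangle-3\eta\|x\|$.

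Choose $\theta\in\Theta$ with $\sigma_i-3\eta\le\theta_i\le\sigma_i-2\eta$ for all $i$. By Lemma 4(3), the weight $p$ of any $\theta$-greedy $(u,s)$-run satisfies
$$\langle\sigma,p\rangle\ \ge\ \langle\theta,p\rangle+2\eta\|p\|\ \ge\ a_{u,s}(\theta)+\eta\|p\|.\tag{1}$$
Consider the $\theta$-greedy $(t,q)$-run. If its norm is at most $\eta$, we are done by (1), because $a_{t,q}(\theta)\ge\langle\theta,x\rangle\ge\langle\sigma,x\rangle-3\eta\|x\|$.

Otherwise, let $u$ be a deepest node whose subrun has norm greater than $\eta$. As the run is tame, $u$ is not a leaf. So the weight $p'$ of this subrun satisfies $\eta<\|p'\|\le2\eta$. By (1) and Lemma 4(4), we have $\langle\sigma,p'\rangle\ge\eta^2-4\delta$.

Keep this subrun and the transitions on the path from $u$ to $t$. Fewer than $h$ subruns hang off the path, and each starts at a cheap pair. Replace each of them by a run of norm at most $2\delta$ from the same pair. The weight $p$ of the resulting $(t,q)$-run satisfies $\|p\|\le2\eta+2h\delta\le3\eta$ and
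$$\langle\sigma,p\rangle\ge\eta^2-(2h+4)\delta\ge\delta\ge\langle\sigma,x\rangle.\qquad∎$$

A *truncated run* is defined like a run, except that it may *stop* at any pair $(u,s)$ and pay a vector of $K_{u,s}$ instead of continuing below $u$. Choosing an option at a leaf also counts as a stop. The weight is the sum of the payments.

**Lemma 6.** *Let $N=\lceil2dh/\delta\rceil+1$.*

1. *Every $(t,q)$-run of norm at most $2d$ has the same weight as some truncated $(t,q)$-run with at most $N$ stops.*
2. *The weight $x$ of any truncated $(t,q)$-run is within distance $3\eta\|x\|+6d\eta$ of the weight of some $(t,q)$-run.*

*Proof.* For item 1, stop at the maximal subruns of norm at most $\delta$ and at all remaining leaves. Every node above a stop has a subrun of norm greater than $\delta$. Each level contains at most $2d/\delta$ such nodes, and the number of stops exceeds their total number by one.

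For item 2, use Lemma 5 to move every payment from a polytope $K_{u,s}$ into $\operatorname{conv}P_{u,s}$. This changes the sum by at most $3\eta\|x\|$. By Lemma 2, we can keep the new sum and assume that all but $d$ of these vectors lie in their sets $P_{u,s}$. Replace each exception by any element of its set, which changes the sum by at most $6\eta$. Now every stop can be completed by an actual run. ∎

### 3.3 Large Runs

It remains to keep track of sums of at most $N$ payments. Rounding at every level of $\mathcal T$ would require a relative precision of about $1/h$, which is too fine for our purposes. We therefore add the payments in a different order. Set
$$I=3\log h\cdot\lceil\log N\rceil,\qquad\alpha=\frac\eta{I+1},\qquad\gamma=\frac{\eta}{2^{I+1}}.$$
Let $\Gamma$ consist of $0$ and all numbers $\gamma(1+\alpha)^j\le2$ with integer $j\ge0$. For $x\in[0,2]^d$, let $[x]$ be obtained by rounding each coordinate down to $\Gamma$. In each coordinate, $(1-\alpha)x-\gamma\le[x]\le x$.

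A *span* of length $2^m$ is a pair of nodes $(u,v)$ such that $u$ is an ancestor of $v$ and their depths are $j2^m$ and $(j+1)2^m$ for some integer $j$. We use two kinds of *records*, each with a vector $y\in\Gamma^d$ and a *rank* $i\in\{0,\dots,I\}$.

- A *tree record* $(u,q;y,i)$ stands for a truncated $(u,q)$-run of weight about $y$.
- A *span record* $(u,q;v,s;y,i)$, where $(u,v)$ is a span, stands for such a run with a hole. It reaches $v$ in state $s$, and the part from $v$ downwards is missing.

Records are derived by four rules.

- **(R1)** If a truncated run may stop at $(u,q)$ and pay $x$, derive $(u,q;[x],0)$.
- **(R2)** Suppose that a transition assigns $q,s,s'$ to $u$ and its children $v,v'$, taken in either order. From $(v',s';y,i)$, derive $(u,q;v,s;y,i)$.
- **(R3)** Let $z$ be the midpoint of a span $(u,v)$ of length at least $2$. From $(u,q;z,r;y,i)$ and $(z,r;v,s;y',i')$, derive $(u,q;v,s;[y+y'],1+\max\{i,i'\})$.
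- **(R4)** From $(u,q;v,s;y,i)$ and $(v,s;y',i')$, derive $(u,q;[y+y'],1+\max\{i,i'\})$.

The last two rules apply only if $y+y'\in[0,2]^d$ and the new rank is at most $I$. Each derivation of a tree record *assembles* a truncated run from the stops used in (R1) and the transitions used in (R2).

**Lemma 7.** *Derivations have the following properties.*

1. *If a derivation of $(u,q;y,i)$ assembles a truncated run of weight $x$, then $\|x\|\le3d$ and $\|x-y\|\le4d\eta$.*
2. *Every truncated run with at most $N$ stops and weight in $[0,2]^d$ is assembled by some derivation.*

*Proof.* Induction on the derivation shows, for both kinds of records and in each coordinate, that
$$(1-\alpha)^{i+1}x-(2^{i+1}-1)\gamma\ \le\ y\ \le\ x.$$
Since $i\le I$, we get $(1-\eta)x-\eta\le y\le2$. Hence $x\le3$ and $x-y\le4\eta$ in each coordinate, which proves item 1.

For item 2, all sums stay in $[0,2]^d$ because we round down. We show that rank at most $3\log h\cdot\lfloor\log m\rfloor$ suffices for a truncated run with $m$ stops. If $m=1$, we use (R1).

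If $m\ge2$, walk from the top node to a stop, always entering a child with the largest number of stops. Every subrun that hangs off this path has at most $m/2$ stops. By induction and (R2), every edge of the path gets a span record of rank at most $\rho=3\log h\cdot(\lfloor\log m\rfloor-1)$.

The maximal spans within the path partition its edges. There are at most two of each length $1,2,4,\dots,h/2$, so there are at most $2\log h$ in total. By (R3), each gets a record of rank at most $\rho+\log h$. Starting from the final stop, we attach them one by one with (R4). The resulting rank is at most $\rho+3\log h$. ∎

### 3.4 Finding a Certified Move

*Proof of Theorem 3.* Call a tree record at the root *dangerous* if its state is accepting and its vector is within distance $5d\eta$ of $R$. A *certificate* for $X$ is a set of records that is closed under (R1)–(R4) and contains no dangerous record.

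Suppose that $X$ has a reply. By (N1), Lemma 6(1), and Lemma 7, we can derive an accepting root record whose vector is within distance $\eta+4d\eta\le5d\eta$ of $R$. So $X$ has no certificate.

Conversely, suppose that $X$ has no certificate. The set of derivable records is closed, so it contains a dangerous record. By Lemmas 7(1) and 6(2), the weight of some accepting run is within distance
$$5d\eta+4d\eta+9d\eta+6d\eta=24d\eta\le\varepsilon-\eta$$
of $R$. By (N2), $X$ has an $\varepsilon$-reply.

Hence it suffices to find a cheapest $X$ that satisfies $\psi$ and has a certificate for every threat. To this end, we distribute each certificate over the nodes of $\mathcal T$.

*Locality.* For a node $t$ of depth $j$, let $L(t)$ consist of $t$, its children, and its ancestors at the depths $2^m\lfloor j/2^m\rfloor$ for $m\ge1$. Then $|L(t)|\le\log h+3$.

The number $2^m\lfloor(j+1)/2^m\rfloor$ equals either $j+1$ or $2^m\lfloor j/2^m\rfloor$. So if $v$ is a child of $t$, then all of $L(v)$, except for the children of $v$, lies in $L(t)$. It follows that, for every $u$, the nodes $t$ with $u\in L(t)$ form a subtree of $\mathcal T$.

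Moreover, all nodes in an application of (R2), (R3), or (R4) lie in $L(t)$, where $t$ is the parent of $v$. Indeed, let $(u,v)$ be a span of length $2^m$. Rounding the depth of $t$ down to a multiple of $2^m$ gives the depth of $u$. If $m\ge1$, rounding it down to a multiple of $2^{m-1}$ gives the depth of the midpoint.

*Labels.* A *label* of $t$ consists of a table of values $a_{t,q}(\theta)$ and a set of records whose nodes lie in $L(t)$. At a leaf, it also specifies which sets of $X$ contain the leaf's element. We impose the following conditions.

1. The table follows from the children's tables, or from the options at a leaf, as in Section 3.2.
2. The records are closed under (R1) for $u=t$, and under all applications of (R2)–(R4) within $L(t)$.
3. Adjacent nodes $t,t'$ agree on all records whose nodes lie in $L(t)\cap L(t')$.
4. The root has no dangerous record.

The nodes that may store a given record form a subtree. So the labels of a valid labeling combine into a certificate for the move that they specify. Conversely, every certificate restricts to a valid labeling.

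*Running time.* In the following estimates, the hidden constants depend on the parameters. We have $h=O(\log n)$, $N=O(h^2)$, $I=O(\log^2h)$, and $|\Gamma|=O(I^2)$. Thus the number of records that a label may contain is
$$O(|L(t)|^2\cdot|\Gamma|^d\cdot I)=O\big((\log\log n)^{4d+4}\big).$$
A table has $|Q||\Theta|=O(1)$ entries. By Lemma 4, finite entries have absolute value $O(n)$, so each takes one of $O(\beta^{-1}\log n)$ values. Altogether, each node has $\Lambda=2^{O((\log\log n)^{4d+4})}$ possible labels.

Every condition involves only a node and its children, and it can be tested in $\Lambda^{O(1)}$ time. For (R1), we solve one linear feasibility problem in $d$ variables for each state and each $y\in\Gamma^d$.

Finally, we take the product of the labels for all threats and the states of the automaton for $\psi$. A bottom-up dynamic program stores, for each node and label, the least cost of a valid labeling of the subtree. It takes $n\Lambda^{O(1)}$ time. To prescribe cardinalities, we add $s$ exact counters to the label. ∎

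## 4 Controller Placement

Theorem 3 directly compares our defense against $\ell$ deletions with the best defense against $(1+\varepsilon)\ell$ deletions. For controller placement, this guarantee can be worthless. If $k=\ell+1$, for instance, one extra deletion disables the whole graph. We now remove the relaxation.

**Theorem 8.** *Given a graph $G$ of treewidth at most $\tau$, integers $k$ and $\ell$, and $\varepsilon\in(0,1)$, one can compute, in $f(\tau,\varepsilon)\cdot n^{O(1)}$ time, $k$-defenses $D_1$ and $D_2$ such that*
$$\min_A\mathcal U_{\rm def}(G,D_1,A)\ \ge\ (1-\varepsilon)\max_D\min_A\mathcal U_{\rm def}(G,D,A),$$
$$\max_A\mathcal U_{\rm att}(G,D_2,A)\ \le\ (1+\varepsilon)\min_D\max_A\mathcal U_{\rm att}(G,D,A).$$
*Here $D$ ranges over the $k$-defenses and $A$ over the $\ell$-attacks.*

The idea is to let the defender name a reference attack of size $\ell$. We match any other attack to it by disjoint paths and count only the unmatched vertices. If these are few, an approximate count is exact. If they are many, we can trade the counting error for a small loss in payoff.

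A set $A$ is *linked to* a set $B$ if there are $|A|$ vertex-disjoint paths from $A$ to $B$. Single-vertex paths are allowed. This is definable in MSO: there is an edge set $F$ such that every component of $(V(G),F)$ that meets $A$ contains exactly one vertex of $A$ and also meets $B$.

In the next three lemmas, the defense $D$ is fixed.

**Lemma 9.** *For every attack $A$, there is an attack $A'$ linked to $D$ with $|A'|\le|A|$ and $S(A')\subseteq S(A)$.*

*Proof.* Take a smallest $A'$ with $S(A')\subseteq S(A)$. If it is not linked to $D$, then Menger's theorem gives a smaller set $A''$ that meets all paths from $D$ to $A'$. A path from $D$ that avoids $A''$ then also avoids $A'$. So $S(A'')\subseteq S(A')$, a contradiction. ∎

**Lemma 10.** *Let $A$ and $B$ be attacks linked to $D$, and let $U=(A\setminus S(B))\cup(B\setminus S(A))$. Then $S(U)\subseteq S(A)\cup S(B)$, the set $U$ is linked to $B$, and there are $|U|$ vertex-disjoint paths from $A$ to $B$.*

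*Proof.* On a path that starts in $D$, consider the first vertex outside $S(A)\cup S(B)$. If it is the start of the path, it lies in $A\cap B$. If it follows a vertex of $S(A)$, it lies in $A$. If it follows a vertex of $S(B)$, it lies in $B$. In each case it belongs to $U$, which proves the first claim.

The set $U$ is the disjoint union of $A\cap B$ and the sets
$$A'=A\setminus(B\cup S(B)),\qquad B'=B\setminus(A\cup S(A)).$$
Take $|A|$ disjoint paths from $A$ to $D$. Apart from their first vertices, they lie in $S(A)$. The path from a vertex $a\in A'$ must meet $B$, since $a\notin S(B)$. Let $P_a$ be its initial part up to the first vertex of $B$.

No vertex of $P_a$ lies in $S(B)$, since otherwise $a$ would too. Hence $P_a-a$ lies in $S(A)\setminus S(B)$. Symmetrically, we obtain disjoint paths $Q_b$ from the vertices $b\in B'$ to $A$, with $Q_b-b$ in $S(B)\setminus S(A)$.

The sets $U$, $S(A)\setminus S(B)$, and $S(B)\setminus S(A)$ are pairwise disjoint. So the paths $P_a$, the paths $Q_b$, and the single vertices of $A\cap B$ form $|U|$ disjoint paths between $A$ and $B$. Shortening each $Q_b$ to the single vertex $b$ links $U$ to $B$. ∎

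Bounded treewidth allows us to interpolate between two attacks.

**Lemma 11 ($\star$).** *Let $G$ have treewidth at most $\tau$. For all attacks $A_1,A_2$ and every integer $r\ge1$, there is an attack $A$ with*
$$|A|\le\Big(1-\frac1{2r}\Big)|A_1|+\frac{|A_2|}{2r}+r(\tau+1)$$
*and*
$$|S(A)|\le|S(A_1)|+\frac{|S(A_2)\setminus S(A_1)|}{r}.$$

*Proof of Theorem 8.* Let $r=\lceil7/\varepsilon\rceil$ and $\xi=1/(36r^2(\tau+1))$. We use Theorem 3 with accuracy $\xi$.

*Algorithm for $D_1$.* Let $B$ be an attack of size $\ell$. An attack $A$ is an *$(a,b)$-variant* of $B$ if there are sets $Z\subseteq A$ and $Z'\subseteq B$ with $|Z|\le a$ and $|Z'|\ge b$ such that $A\setminus Z$ is linked to $B\setminus Z'$. Such an attack has size at most $\ell+a-b$.

For all integers $1\le T\le n$ and $1\le M\le2n+2$, we set up an instance of Safe Defense. A move is a triple $(D,B,S_0)$ with the prescribed cardinalities $k,\ell,T$. The formula $\psi$ says that $B$ is linked to $D$ and that $S_0=S(B)$.

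Partition $\{0,\dots,M\}$ into at most $2/\xi$ integer intervals $[b,a]$ with $a-b\le\xi M$. The threats ask for the following attacks.

- **(T1)** A $(0,M)$-variant of $B$ with at most $2T$ survivors.
- **(T2)** For each interval $[b,a]$, an $(a,b)$-variant of $B$ with at most $(1-\varepsilon)T$ survivors.

Each threat is an MSO condition on $(A,Z,Z',S(A))$ with three constraints. We return the defense of a safe triple found for the largest $T$. If no triple is found, we return any defense.

*Safe triples are good.* We claim that, for a safe triple, every $\ell$-attack leaves more than $(1-\varepsilon)T$ survivors. Suppose that $A$ does not. By Lemma 9, we may assume that $A$ is linked to $D$. Let $U$ be as in Lemma 10, and let $z=\ell-|U|\ge0$.

The attack $U$ is a $(0,z)$-variant of $B$ with at most $2T$ survivors. Since (T1) has no reply, $z<M$. The $|U|$ disjoint paths between $A$ and $B$, together with $|A|\le\ell$, show that $A$ is a $(z,z)$-variant of $B$. So $A$ yields a reply to (T2) for the interval that contains $z$, a contradiction.

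*An optimal triple is $\xi$-safe.* Let $T$ be the optimal payoff of the defender. We may assume that $T\ge1$. Let $D$ be an optimal defense of size $k$. By Lemma 9, some optimal $\ell$-attack $B$ on $D$ is linked to $D$. We have $|B|=\ell$, since otherwise we could attack a survivor as well.

Let $A_2$ be a smallest attack with at most $3T$ survivors. Write $|A_2|=\ell-m$, where $m\ge0$, and let $M=2m+2$. We show that $(D,B,S(B))$ is $\xi$-safe for these $T$ and $M$.

A $\xi$-reply to (T1) would be an attack of size at most $\ell-(1-\xi)M<\ell-m$ with at most $3T$ survivors. This contradicts the choice of $A_2$.

A $\xi$-reply to (T2) would be an attack $A_1$ with
$$|A_1|\le\ell+(1+\xi)a-(1-\xi)b\le\ell+3\xi M$$
and $|S(A_1)|\le(1-\varepsilon/2)T$. As $D$ is optimal, $|A_1|>\ell$, and so $3\xi M\ge1$. In particular, $M\ge6$ and $m\ge M/3$.

Lemma 11 now gives an attack with at most $(1-\varepsilon/2)T+3T/r<T$ survivors. Its size is at most
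$$\ell+3\xi M-\frac{M}{6r}+r(\tau+1)\ \le\ \ell-\frac M{6r}+6\xi Mr(\tau+1)\ =\ \ell.$$
This contradicts the choice of $D$. So the algorithm finds a safe triple for the optimal $T$, and $D_1$ has the required payoff.

*Algorithm for $D_2$.* For $\Delta=1,\dots,n$, we ask for a defense of size $k$ that is safe against one threat: an $\ell$-attack that disables at least $(1+\varepsilon)\Delta$ vertices. We return the defense found for the smallest $\Delta$.

It suffices to show that an optimal defense is $\xi$-safe when $\Delta$ is the optimum. A $\xi$-reply $A_1$ would have size at most $(1+\xi)\ell$ and disable at least $(1-\xi)(1+\varepsilon)\Delta>\Delta$ vertices. Hence $|A_1|>\ell$ and $\xi\ell\ge1$. Lemma 11 with $A_2=\emptyset$ gives an attack of size at most
$$\ell+\xi\ell-\frac\ell{2r}+\xi\ell\,r(\tau+1)\le\ell.$$
It disables at least $(1-1/r)(1-\xi)(1+\varepsilon)\Delta\ge(1-2\varepsilon/7)(1+\varepsilon)\Delta>\Delta$ vertices, a contradiction. ∎

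## 5 Lower Bounds

We first ask whether the attacker's budget can be kept exact in every game, as it is in Theorem 8.

**Theorem 12 ($\star$).** *Consider the variant of Safe Defense in which one designated constraint is not relaxed in the definition of an $\varepsilon$-reply. Unless FPT = W[1], it cannot be solved in time $f(\varepsilon)$ times a polynomial in the input size. This holds even for forests, fixed formulas, one threat with two constraints, and weights written in unary.*

Next, we ask whether Theorem 3 extends to more rounds. In a *$j$-round game*, two players alternate in making a total of $j$ moves. Each move must satisfy its constraints and an MSO formula, which may refer to the earlier moves. A player who cannot move loses. If all $j$ moves are made, the player who moved last wins.

> **Problem:** $j$-Round Gap Game
>
> **Input:** A $j$-round game whose winner stays the same if each bound is multiplied by an arbitrary factor in $[1/2,2]$.
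>
> **Question:** Does the first player win?

**Theorem 13.** *On forests of depth three with unary weights, 3-Round Gap Game is W[1]-hard when parameterized by the length of the formulas, and 4-Round Gap Game is NP-hard for fixed formulas.*

*Proof.* Both reductions start from a graph $H$ with at least one edge and use the same forest. Let $m=2\lceil\log|V(H)|\rceil$. Assign distinct sets $J(v)\subseteq\{1,\dots,m\}$ of size $m/2$ to the vertices of $H$. Let $N=100^m$, which is polynomial in $|V(H)|$.

The forest consists of $N$ copies of the following tree. The root has a child for each edge of $H$. This child has two children, called *ends*, which represent the endpoints of the edge. An end that represents $v$ has $m$ leaves. Its $i$-th leaf has weight $100^i$ and is labeled *left* if $i\in J(v)$ and *right* otherwise.

A *pair* consists of a left leaf of one end and a right leaf of another end in the same tree. It is *balanced* if both leaves have the same weight. Two ends, in either order, admit a balanced pair if and only if they represent different vertices.

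In both games, the earlier moves determine which pairs are *admissible*, and the last two rounds form a *test*. In the test, the *proposer* chooses at most one admissible pair in each tree, with total weight at most $8N$. The *checker* must then choose one leaf from each of these pairs, with total weight at most $N/3$. The following two statements hold even if the bounds change by factors in $[1/2,2]$.

- *If no admissible pair is balanced, the checker wins.* The lighter leaves have total weight at most $16N/100<N/6$.
- *If every tree has an admissible balanced pair, the proposer wins.* The proposer adds such pairs until their total weight reaches $2N$. This is possible because there are $N$ trees. Each pair weighs at most $2N$, so the total stays below $4N$. Every choice of the checker then weighs at least $N>2N/3$.

For three rounds, we reduce from the W[1]-hard problem Multicolored Clique [8], which asks for a clique with one vertex of each of $\kappa$ colors. Label each end with the color of its vertex. In each tree, the first player selects one edge for every two colors. A pair is admissible if its two ends belong to selected edges and have the same color. The second player is the proposer.

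If $H$ has a multicolored clique, the first player selects it in every tree. Then no admissible pair is balanced, and the first player wins as the checker. Otherwise, any selection contains, in every tree, two ends of the same color that represent different vertices. So the second player wins. The formulas depend only on $\kappa$.

For four rounds, we reduce from 3-Coloring. The first player assigns one of three colors to every end, so that the two ends of each edge differ. In each tree, the second player marks an ordered pair of ends with different colors. A pair of leaves is admissible if it belongs to the marked ends, in this order. The first player is the proposer.

If $H$ has a proper 3-coloring, the first player uses it in every tree. The marked ends then represent different vertices, so the first player wins. Otherwise, the second player can mark, in every tree, two differently colored ends of the same vertex, and wins as the checker. ∎

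## 6 Open Problems

Theorem 8 leaves two natural cases untouched. Does the controller placement game have an approximation scheme with exact budgets on interval graphs? Does its mixed value have one on graphs of bounded treewidth?

Theorem 13 does not exclude that three-round games on graphs of bounded treewidth can be approximated in polynomial time for all fixed formulas and fixed $\varepsilon$. Such a result would cover many defender–attacker–defender models.

Our constants come from the translation of MSO into automata and are far too large for practical use. It would be interesting to determine the best dependence on $\tau$ and $\varepsilon$ for controller placement.

## A Full Proofs

*Proof of Lemma 11.* Let $W=S(A_2)\setminus S(A_1)$. Root a tree decomposition of width at most $\tau$. As long as possible, take a deepest node whose subtree contains more than $|W|/r$ unmarked vertices of $W$ in its bags. Add its bag to a set $Z$, and mark all vertices in the bags of its subtree.

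This happens fewer than $r$ times, so $|Z|\le r(\tau+1)$. Every component of $G-Z$ contains at most $|W|/r$ vertices of $W$.

Starting from these components, merge two parts whenever their union contains at most $|W|/r$ vertices of $W$. Fewer than $2r$ parts remain, since otherwise $r$ disjoint pairs of parts would contain more than $|W|$ vertices of $W$. Add empty parts until there are exactly $2r$.

For a part $P$, let $A_P=Z\cup(A_2\cap P)\cup(A_1\setminus P)$. A path that avoids $Z$ stays within one part. Hence
$$S(A_P)\subseteq(S(A_2)\cap P)\cup(S(A_1)\setminus P)\subseteq S(A_1)\cup(W\cap P),$$
so every $A_P$ meets the bound on the survivors.

The average of $|A_P|$ over the $2r$ parts is at most
$$|Z|+\frac{|A_2|}{2r}+\Big(1-\frac1{2r}\Big)|A_1\setminus Z|.$$
So some $A_P$ also meets the bound on the size. ∎

*Proof of Theorem 12.* We reduce from Multicolored Clique with $\kappa\ge2$ colors and vertex set $\{1,\dots,N\}$. We form $r=\kappa+\binom\kappa2$ *groups* of *items*: the vertices of each color, and the edges between each two colors.

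Each item gets a vector with $m=2\kappa(\kappa-1)$ entries, indexed by $0,\dots,m-1$. There are two coordinates for each color $c$ and each edge group $E$ that involves $c$. In these coordinates, a vertex $v$ of color $c$ has the entries $(v,N-v)$. An edge of $E$ whose endpoint of color $c$ is $u$ has the entries $(N-u,u)$. All other items have zeros there.

Both coordinate sums are at least $N$ exactly if $u=v$. So a choice of one item per group describes a clique if and only if every coordinate sums to at least $N$.

The forest has one tree for each group $g=1,\dots,r$. The children of its root are the items, and each item has one leaf for each coordinate. The move $X$ chooses one item per tree. A reply $Y$ chooses one leaf below each chosen item. Both conditions are expressed by fixed formulas.

Let $\mu=\sum_{g=1}^{r-1}m^g$ and $b=m\mu$. Leaf $j$ of an item in group $g$ gets the weight $w=jm^g$ if $g<r$, and $w=(m-j)\mu$ if $g=r$. If $Y$ chooses leaf $j_g$ in group $g$, then
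$$w(Y)-b=\sum_{g=1}^{r-1}(j_g-j_r)m^g.$$
Since $|j_g-j_r|<m$, we have $w(Y)=b$ if and only if all $j_g$ are equal.

Each leaf also gets a second weight $w'=N(b-w)+e\ge0$, where $e$ is the corresponding entry of its item's vector. The constraints are
$$w(Y)\le b\qquad\text{and}\qquad w'(Y)\le N(r-1)b+N-1.$$
The second constraint is the one that is not relaxed. We set $\varepsilon=1/(2b)$, so relaxing the first has no effect either.

If $w(Y)\le b-1$, then $w'(Y)\ge N(r-1)b+N$, and the second constraint fails. Hence the replies correspond exactly to the coordinates whose sum is less than $N$. So the safe moves and the $\varepsilon$-safe moves both correspond to the multicolored cliques.

Finally, $\varepsilon$ depends only on $\kappa$. With unary weights, the instance has size $f(\kappa)\cdot N^{O(1)}$. ∎
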